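# Quadratic Convergence to Degenerate Solutions of Nonlinear Programs with Quadratic Growth, by Means of Random Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Newton-type step for nonlinear programming is proposed in which the part of the multiplier left undetermined by first order conditions is chosen at random, and the reduced Hessian may be indefinite. The step costs one Hessian of a Lagrangian and two spectral decompositions. Suppose that the data have Lipschitz second derivatives, and that the larger of objective excess and constraint violation grows quadratically with the distance to the solution set. It is shown that, for almost every random choice and every small enough rank threshold, the iteration converges locally Q-quadratically near any isolated solution, and near every point of an open dense subset of a nonisolated solution set. No constraint qualification, strict complementarity or dual starting point is needed. No single multiplier need satisfy the second order sufficiency condition, and Karush-Kuhn-Tucker multipliers need not exist. When the growth is that of an exact penalty function, a scheme based on the Mayne-Polak relaxation attaches the step to any method whose iterates accumulate at such a solution. With cubic instead of quadratic growth, no deterministic method is guaranteed to converge superlinearly.

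## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathcal R^n} f(x)\quad\text{s.t.}\quad c_j(x)=0,\ j=1,\dots,m_{\rm e},\qquad d_j(x)\ge0,\ j=1,\dots,m_{\rm i},\tag{P}$$

with smooth, possibly nonconvex data. Tits, Wächter, Bakhtiari, Urban and Lawrence [1] combined a feasible interior-point iteration with the one-sided exact penalty of Mayne and Polak [2]. Their method avoids the failure described in [3] and converges Q-quadratically. The latter result rests on linear independence of the active gradients, strict complementarity, and the classical second order sufficiency condition (SOSC). Their Hessian estimate must also be positive definite once the barrier term is added. We ask how much of this is needed for quadratic convergence.

Much is known about the first two conditions. Stabilized and modified Newton methods dispense with one or both [4, 5, 6, 7, 8, 9]. In these results there is a Karush-Kuhn-Tucker (KKT) multiplier at which SOSC holds, and the dual iterates must start near such a multiplier. For some methods SOSC can be weakened to *noncriticality* of that multiplier, which amounts to a primal-dual error bound [10, 11]. However, Newton-type iterations tend to be attracted by critical multipliers, and then converge slowly [12]. For recent work on stabilized methods and on error bounds see [13, 14, 15]. Modified Lagrange systems, subject to regularity conditions of their own, are used in [16].

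When multipliers are not unique, SOSC is stronger than the natural second order condition, in which the multiplier may depend on the direction. That condition differs from the necessary one only in the strictness of an inequality, and it is equivalent to quadratic growth [17, 18]. Anitescu [19] showed that it can hold although no augmented Lagrangian is locally convex. The strongest result known to us under quadratic growth is also his [20]. It gives superlinear convergence to an isolated solution under the Mangasarian-Fromovitz constraint qualification (MFCQ), and each step solves a nonconvex quadratically constrained quadratic program. For problems without constraints, quadratic growth is known to give quadratic convergence even when solutions are not isolated [21].

Our starting point is that the multiplier used in a Newton step need not be a good one in any of the usual senses. It may have components of the wrong sign, and its reduced Hessian may be negative definite. It is enough that this Hessian have the largest possible rank. By a lemma of Flanders [22], a null vector of such a Hessian has zero curvature for *all* multipliers, and under quadratic growth such a vector is tangent to the solution set. A randomly chosen multiplier has maximal rank.

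This leads to the following results, for data with locally Lipschitz second derivatives.

- Under quadratic growth, with no constraint qualification, a primal iteration that uses only linear algebra converges locally Q-quadratically, for almost every choice of a seed vector and every small enough threshold (Theorem 7). This holds at every isolated solution. For nonisolated solutions it holds wherever the active set and two ranks are locally constant *along the solution set*, which is so on an open dense subset of that set.
- At an isolated solution with quadratic growth that is a KKT point, almost every KKT multiplier is noncritical (Proposition 3).
- The step can be attached to any feasible interior-point method in the framework of [1]. This requires quadratic growth of the penalized objective, the constancy condition above, and MFCQ for the relaxed constraints only (Theorem 11). The final iterates are strictly feasible for the relaxed problem and, after the first step, decrease its objective. One extra variable removes the MFCQ requirement (Corollary 12). Random launch points remove the constancy condition with probability one, although with no bound on the waiting time (Theorem 13).
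- At an isolated solution, any growth faster than cubic is already quadratic. With cubic growth, superlinear convergence cannot be guaranteed (Proposition 14).

Several ingredients are borrowed. The closest algorithm is that of Izmailov and Solodov [9], who identify the rank by a singular value decomposition and then apply Newton's method, under SOSC and with a good dual starting point. Random null vectors are used in deflation [23], and truncated pseudoinverses at nonisolated roots in [24]. Tilting a step into the interior follows [25, 1], and the two-phase structure follows [7]. To our knowledge, the link between quadratic growth and multipliers of maximal rank is new, as are the convergence results it yields.

Section 2 contains the local theory. The overall algorithm is stated in Section 3 and analyzed in Section 4. Section 5 gives examples and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g=\nabla f$, and $h=(c,d):\mathcal R^n\to\mathcal R^m$. The indices of the equality constraints form the set $E$. For an index set $I$, $J_I$ is the Jacobian of $h_I$. The feasible set is $X$, and the constraint violation is

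$$v(x)=\max\{0,\ \max_j|c_j(x)|,\ \max_j(-d_j(x))\}.$$

For $\nu\ge0$ and $\lambda\in\mathcal R^I$ we write $L_\nu(x,\lambda)=\nu f(x)-\langle\lambda,h_I(x)\rangle$.

## 2 Local Convergence Without Constraint Qualification

### 2.1 Assumptions

Fix $x^*\in X$ and let

$$f^*=f(x^*),\qquad S=\{x\in X: f(x)=f^*\},\qquad \psi(x)=\max\{f(x)-f^*,\,v(x)\}.$$

**Assumption 1** *The functions $f$ and $h$ are twice differentiable, with locally Lipschitz second derivatives.*

**Assumption 2** *There is $\sigma>0$ such that $\psi(x)\ge\sigma\,{\rm dist}(x,S)^2$ for all $x$ near $x^*$.*

Assumption 2 makes $x^*$ a local minimizer. Under MFCQ it is equivalent to quadratic growth of $f$ on $X$.

Call $u$ a *critical direction* if $\langle g(x^*),u\rangle\le0$, $\langle\nabla c_j(x^*),u\rangle=0$ for all $j$, and $\langle\nabla d_j(x^*),u\rangle\ge0$ for all active $j$. When $x^*$ is isolated in $S$, Assumption 2 is equivalent to the following condition [17, 18]: for every critical direction $u\neq0$ there is a Fritz John multiplier $(\nu,\lambda)$ with

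$$\langle u,\nabla^2_{xx}L_\nu(x^*,\lambda)u\rangle>0.\tag1$$

SOSC requires that a single multiplier, with $\nu=1$, serve for all $u$.

For $s\in S$ let $I(s)=\{i:h_i(s)=0\}$, and let $p(s)$ be the rank of $J_{I(s)}(s)$. Let $\nu(s)=1$ if $g(s)$ lies in the range of $J_{I(s)}(s)^{\rm T}$, and $\nu(s)=0$ otherwise. We call $(I(s),p(s),\nu(s))$ the *type* of $s$.

**Assumption 3** *All points of $S$ near $x^*$ have the same type.*

This is not a constant rank constraint qualification, since it says nothing about points outside $S$. It is vacuous when $x^*$ is isolated in $S$.

**Lemma 1** *The points at which Assumption 3 holds form a relatively open and dense subset of $S$.*

*Proof:* Openness is clear. In a nonempty relatively open subset of $S$, choose a point with the fewest active constraints. The active set $I$ is constant on a relative neighborhood of that point. Within this neighborhood maximize the rank of $J_I$. By lower semicontinuity, the rank is constant near the maximizer. Then do the same for the rank of $[J_I^{\rm T}\ g]$. △

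### 2.2 The step

The step depends on a threshold $\tau>0$ and a *seed* $\xi\in\mathcal R^m$. For a matrix $G$, let $G^\dagger$ be the pseudoinverse of the matrix obtained from $G$ by setting to zero all singular values not exceeding $\tau$. Given $x$, compute

$$I=E\cup\{i:h_i(x)\le\tau\},\quad J=J_I(x),\quad P={\rm Id}-J^\dagger J,\quad Q={\rm Id}-JJ^\dagger.\tag2$$

Thus $P$ and $Q$ are the orthogonal projectors onto the numerical null spaces of $J$ and $J^{\rm T}$. Set $\nu=1$ if $\|Pg(x)\|\le\tau$, and $\nu=0$ otherwise. Then compute

$$\lambda=\nu (J^\dagger)^{\rm T}g(x)+Q\xi_I,\tag3$$

$$\ell=\nabla_xL_\nu(x,\lambda),\qquad W=\nabla^2_{xx}L_\nu(x,\lambda),\qquad H=PWP,\tag4$$

$$\Delta^{\rm n}=-J^\dagger h_I(x),\qquad \Delta(x,\tau,\xi)=\Delta^{\rm n}-H^\dagger P(\ell+W\Delta^{\rm n}).\tag5$$

If $J$ has full row rank, $\nu=1$, and $H$ is nonsingular on the range of $P$, this is the usual null space Newton step with least squares multipliers. Otherwise the seed fixes the undetermined part of $\lambda$. The signs of the components of $\lambda$ and of the eigenvalues of $H$ play no role.

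### 2.3 Multipliers of maximal rank

The next lemma is the symmetric case of an argument of Flanders [22].

**Lemma 2** *Let $\mathcal H$ be an affine space of symmetric matrices, and let $H_0$ have maximal rank in $\mathcal H$. If $H_0u=0$, then $\langle u,H_1u\rangle=0$ for all $H_1\in\mathcal H$. The members of $\mathcal H$ not of maximal rank form a proper algebraic subset.*

*Proof:* Let $q$ be the rank of $H_0$, let the $q$ columns of $R$ be a basis of its range, and put $Z=[R\ u]$ and $D=H_1-H_0$. For every $t$ the matrix $Z^{\rm T}(H_0+tD)Z$ has order $q+1$ and rank at most $q$. Hence

$$0=\det Z^{\rm T}(H_0+tD)Z=t\,\langle u,Du\rangle\det(R^{\rm T}H_0R)+O(t^2).$$

Since $R^{\rm T}H_0R$ is nonsingular, $\langle u,H_1u\rangle=\langle u,Du\rangle=0$. The rank drops exactly where all minors of order $q$ vanish. △

We first record a consequence that is not needed later. Let $x^*$ be a KKT point with active set $I$ and multiplier set $\Lambda$. Following [10], $\lambda\in\Lambda$ is *critical* if there are $u\ne0$ and $\eta$ such that

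- $\nabla^2_{xx}L_1(x^*,\lambda)u=J_I(x^*)^{\rm T}\eta$;
- $\langle\nabla h_i(x^*),u\rangle=0$ whenever $i\in E$ or $\lambda_i>0$;
- for the other $i\in I$, the numbers $\eta_i$ and $\langle\nabla h_i(x^*),u\rangle$ are nonnegative and their product is zero.

**Proposition 3** *Suppose that Assumptions 1 and 2 hold, and that $x^*$ is isolated in $S$ and is a KKT point. Then the critical multipliers lie in a proper algebraic subset of the affine hull of $\Lambda$.*

*Proof:* For $I'\subseteq I$ let $P_{I'}$ be the orthogonal projector onto $\ker J_{I'}(x^*)$. Discard those $\lambda$ in the affine hull of $\Lambda$ for which one of the finitely many matrices $P_{I'}\nabla^2_{xx}L_1(x^*,\lambda)P_{I'}$ does not have its maximal rank. The discarded points form a proper algebraic subset.

Suppose that a remaining $\lambda\in\Lambda$ is critical, and let $I'=\{i\in I:\langle\nabla h_i(x^*),u\rangle=0\}$. Then $\eta$ is supported on $I'$, so $u$ is a null vector of the matrix associated with $I'$. By Lemma 2, $\langle u,\nabla^2_{xx}L_1(x^*,\lambda')u\rangle=0$ for all $\lambda'\in\Lambda$. The same then holds for Fritz John multipliers with $\nu=0$, since adding one of these to $\lambda$ gives a member of $\Lambda$. But $\langle g(x^*),u\rangle=\langle\lambda,J_I(x^*)u\rangle=0$, so $u$ is a critical direction. This contradicts (1). △

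### 2.4 Local quadratic convergence

In this subsection Assumptions 1–3 hold, and $(I,p,\nu)$ is the type of $x^*$.

We first study a version of (2)–(5) in which all decisions are frozen. For $x$ near $x^*$ we use this $I$ and this $\nu$, and we retain exactly the $p$ largest singular values of $J(x)=J_I(x)$. This defines $J^\dagger(x)$, $P(x)$, $Q(x)$, $\lambda(x)$, $\ell(x)$, $W(x)$ and $H(x)$. We write $W(x,\xi)$ and $H(x,\xi)$ when the seed matters.

The map $\xi\mapsto H(x^*,\xi)$ is affine. Call $\xi$ *admissible* if $H(x^*,\xi)$ has the maximal rank $q$. The inadmissible seeds form a proper algebraic subset of $\mathcal R^m$, and hence a null set. For an admissible seed, define $H^\dagger(x)$ by retaining the $q$ largest singular values of $H(x)$, and let

$$\Pi(x)=P(x)-H^\dagger(x)H(x).$$

This is an orthogonal projector, with range contained in that of $P(x)$.

Near $x^*$ the retained singular values stay separated from zero and from the discarded ones. Truncated pseudoinverses and spectral projectors are then smooth functions of the matrix. All the quantities just defined are therefore Lipschitz in $x$ near $x^*$.

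For $s\in S$ near $x^*$, Assumption 3 gives

$$h_I(s)=0,\qquad J(s)P(s)=0,\qquad J(s)^{\rm T}Q(s)=0,\qquad \ell(s)=\nu P(s)g(s)=0.\tag6$$

**Lemma 4** *Fix any seed. Uniformly for $s\in S$ and $x$ near $x^*$, with $e=x-s$,*

$$h_I(x)=J(s)e+O(\|e\|^2),\qquad P(x)\ell(x)=P(s)W(s)e+O(\|e\|^2).$$

*Proof:* The first estimate is Taylor's formula. For the second, write

$$\ell(x)=\nabla_xL_\nu(x,\lambda(s))-J(x)^{\rm T}(\lambda(x)-\lambda(s)).$$

By (6), the first term is $W(s)e+O(\|e\|^2)$. Also by (6), $P(x)J(x)^{\rm T}=O(\|e\|)$. Finally, $\lambda(x)-\lambda(s)$ and $P(x)-P(s)$ are $O(\|e\|)$. △

Let $T(s)$ be the tangent cone of $S$ at $s$, that is, the set of limits of $(s_k-s)/t_k$ with $s_k\in S$ and $t_k\downarrow0$. Apply Lemma 4 with $x\in S$, and recall that $f$ is constant on $S$. For every $u\in T(s)$ this gives

$$J(s)u=0,\qquad \langle g(s),u\rangle=0,\qquad H(s,\xi')u=0\quad\text{for every seed }\xi'.\tag7$$

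Quadratic growth supplies a converse. Let $h_I''[u,u]$ be the vector with components $\langle u,\nabla^2h_i(s)u\rangle$, $i\in I$, and put

$$\chi(s,u)=\max\{|\langle u,W(s,0)u\rangle|,\ \|Q(s)h_I''[u,u]\|\}.$$

By (3) and (4),

$$\langle u,W(s,\xi')u\rangle=\langle u,W(s,0)u\rangle-\langle\xi'_I,Q(s)h_I''[u,u]\rangle.$$

Hence, for $u\in\ker J(s)$,

$$\chi(s,u)=0\iff\langle u,H(s,\xi')u\rangle=0\ \text{ for every seed }\xi'.\tag8$$

**Lemma 5** *Let $s\in S$ be near $x^*$, and suppose that $J(s)u=0$ and $\langle g(s),u\rangle\le0$. Then $2\sigma\,{\rm dist}(u,T(s))^2\le\chi(s,u)$.*

*Proof:* All quantities are evaluated at $s$. Let $a=-\frac12J^\dagger h_I''[u,u]$ and $x(t)=s+tu+t^2a$ for $t>0$. Then

$$h_I(x(t))=\tfrac12t^2\,Qh_I''[u,u]+o(t^2),$$

$$f(x(t))-f^*=t\langle g,u\rangle+t^2\big(\langle g,a\rangle+\tfrac12\langle u,\nabla^2f\,u\rangle\big)+o(t^2).$$

If $\nu=1$, the coefficient of $t^2$ in the second expansion equals $\frac12\langle u,W(s,0)u\rangle$. If $\nu=0$, then $Pg\neq0$. In that case replace $a$ by $a-\alpha Pg$, with $\alpha$ so large that this coefficient is negative. The first expansion is unchanged, because $JP=0$.

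The constraints outside $I$ are satisfied for small $t$. In both cases, therefore, $\psi(x(t))\le\frac12t^2\chi(s,u)+o(t^2)$. By Assumption 2 there are $s_t\in S$ with

$$\|x(t)-s_t\|\le t\sqrt{\chi(s,u)/(2\sigma)}+o(t).$$

Any cluster point of $(s_t-s)/t$ as $t\downarrow 0$ lies in $T(s)$ and is within the required distance of $u$. △

**Lemma 6** *Let $\xi$ be admissible. For all $s\in S$ near $x^*$, the cone $T(s)$ equals the range of $\Pi(s)$, and $H(s)$ has rank $q$.*

*Proof:* Let $K(s)$ be the linear span of $T(s)$. The relations (7) hold on $K(s)$. Consequently

$$K(s)\subseteq\ker J(s)\cap\ker H(s)\subseteq{\rm range}\,\Pi(s).\tag9$$

The range of $\Pi(x^*)$ is $\ker J(x^*)\cap\ker H(x^*)$. By Lemma 2 and (8), $\chi(x^*,\cdot)$ vanishes on it. By continuity, for $s$ near $x^*$ we have $\chi(s,u)<2\sigma$ for all unit vectors $u$ in the range of $\Pi(s)$.

Suppose that such a vector $u$ is orthogonal to $K(s)$. Changing its sign if necessary, we may assume that $\langle g(s),u\rangle\le0$. Also $J(s)u=0$ by (6). Since ${\rm dist}(u,T(s))=1$, this contradicts Lemma 5. So equality holds throughout (9). In particular the rank of $H(s)$ equals that of $H^\dagger(s)H(s)$, which is $q$.

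Now every $u$ in the range of $\Pi(s)$ satisfies (7). By (8), $\chi(s,u)=0$. Lemma 5 and closedness of $T(s)$ give $u\in T(s)$. △

We now return to the step defined by thresholds.

**Theorem 7** *Suppose that Assumptions 1–3 hold and that $\xi$ is admissible. There exist $\bar\tau>0$, $\Gamma>0$ and a neighborhood $U$ of $x^*$ with the following property. If $x\in U$, $s$ is a point of $S$ nearest to $x$, $r=\|x-s\|$, and $\tau>0$ satisfies $\Gamma r\le\tau\le\bar\tau$, then*

$$\|x+\Delta(x,\tau,\xi)-s\|\le\Gamma r^2.\tag{10}$$

*Consequently, for every $\tau\in(0,\bar\tau]$ and every $x_0$ close enough to $x^*$, the iteration $x_{j+1}=x_j+\Delta(x_j,\tau,\xi)$ converges Q-quadratically to a point of $S$. If $x^*$ is isolated in $S$, the limit is $x^*$.*

*Proof:* The following quantities vanish at $s$, by (6) and Lemma 6:

- $h_i$ for $i\in I$;
- the singular values of $J$ beyond the $p$th;
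- $\nu Pg$;
- the singular values of $H$ beyond the $q$th.

They are Lipschitz, so at $x$ they are bounded by $\Gamma r$ if $\Gamma$ is large enough. The other constraint values, the other singular values, and $\|Pg\|$ in the case $\nu=0$ are positive at $x^*$. They exceed some $\bar\tau>0$ on a neighborhood of $x^*$. Hence for $\Gamma r\le\tau\le\bar\tau$ the step (2)–(5) is the frozen step.

Let $e=x-s$, and evaluate all matrices below at $s$. By Lemma 4 and Lipschitz continuity,

$$\Delta^{\rm n}=-({\rm Id}-P)e+O(r^2),$$

$$\Delta-\Delta^{\rm n}=-H^\dagger\big(PWe-PW({\rm Id}-P)e\big)+O(r^2)=-H^\dagger He+O(r^2).$$

Therefore $e+\Delta=\Pi e+O(r^2)$. Since $s$ is nearest to $x$, we have $\langle e,u\rangle\le0$ for all $u\in T(s)$. By Lemma 6, $T(s)$ is the range of $\Pi$, so $\Pi e=0$. This proves (10), after increasing $\Gamma$ if necessary.

Let $r_j={\rm dist}(x_j,S)$. If $x_0$ is close enough to $x^*$, induction on (10) gives $r_{j+1}\le\Gamma r_j^2\le r_j/2$ and $\|x_{j+1}-x_j\|\le2r_j$, and the iterates stay in $U$. They thus converge to some $\hat x\in S$, with $r_j\le\|x_j-\hat x\|\le4r_j$. Hence $\|x_{j+1}-\hat x\|\le4\Gamma\|x_j-\hat x\|^2$. △

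## 3 Overall Algorithm

The threshold $\bar\tau$ is unknown, and the step ignores feasibility and descent. We address both points within the framework of [2, 1]. There, (P) is replaced by

$$\min_x\ f_\rho(x):=f(x)+\rho\sum_jc_j(x)\quad\text{s.t.}\quad h(x)\ge0.\tag{$P_\rho$}$$

Let $\tilde X=\{x:h(x)\ge0\}$ and $\tilde X_0=\{x:h(x)>0\}$. The next assumption concerns a point $x^*\in X$.

**Assumption 4** *(i) There is $\bar w$ with $\langle\nabla h_i(x^*),\bar w\rangle>0$ for all $i\in I(x^*)$. (ii) There are $\bar\rho,\bar\sigma>0$ such that $f_{\bar\rho}(x)\ge f^*+\bar\sigma\,{\rm dist}(x,S)^2$ for all $x\in\tilde X$ near $x^*$.*

Part (i) is MFCQ for $(P_\rho)$. It allows linearly dependent equality constraints, and Corollary 12 will remove it. Part (ii) is implied by quadratic growth of the ordinary exact penalty function: for some $\rho,\sigma'>0$,

$$f(x)+\rho v(x)\ge f^*+\sigma'\,{\rm dist}(x,S)^2\quad\text{for all }x\text{ near }x^*.\tag{11}$$

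Indeed, $v\le\sum_jc_j$ on $\tilde X$.

**Lemma 8** *Suppose that Assumption 1 holds.*

*(a) Assumption 4 implies Assumption 2. It also implies that for $s\in S$ near $x^*$ there are uniformly bounded vectors $y(s)\ge0$ with $\nabla f_{\bar\rho}(s)=J_{I(s)}(s)^{\rm T}y(s)$.*

*(b) If Assumption 2 holds, and $x^*$ is isolated in $S$ and is a KKT point, then (11) holds.*

*Proof:* (a) By (i), there is $C$ such that $\bar x=x+Cv(x)\bar w\in\tilde X$ for all $x$ near $x^*$. Then, for some $C'$,

$$\bar\sigma\,{\rm dist}(\bar x,S)^2\le f_{\bar\rho}(\bar x)-f^*\le f(x)-f^*+C'v(x)\le(1+C')\psi(x).$$

Since $\|x-\bar x\|^2=O(\psi(x))$, Assumption 2 follows. Each $s\in S$ near $x^*$ is a local minimizer of $(P_{\bar\rho})$ at which MFCQ holds, so $y(s)$ exists. Taking the inner product with $\bar w$ bounds it.

(b) Let $\lambda$ be a KKT multiplier and $r=\|x-x^*\|$. For some $C$ we have $L_1(x,\lambda)\ge f^*-Cr^2$, and hence

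$$f(x)\ge f^*-Cr^2-\|\lambda\|_1v(x).$$

If $v(x)\ge\sigma r^2$, the inequality in (11) holds with $\rho=\|\lambda\|_1+1+C/\sigma$ and $\sigma'=\sigma$. Otherwise Assumption 2 gives $f(x)-f^*\ge\sigma r^2$. △

In particular, the local assumptions of [1] imply Assumptions 3 and 4.

The algorithm uses a *base method*, by which we mean any method that generates a sequence $\{b_k\}\subset\tilde X_0$. Algorithm A of [1] is an example. From each $b_k$ we attempt a fast phase governed by one number $M$. This number serves as reciprocal threshold, as penalty parameter, and as a guess for all unknown constants.

With $I$ and $J$ given by (2) for $\tau=1/M$, define the residual

$$\omega(x)=\|h_I(x)\|+\min\{\|g(x)-J^{\rm T}\lambda\|:\ \|\lambda\|_\infty\le M,\ \lambda_i\ge0\ \text{ for }i\in I\setminus E\}.$$

**Procedure N$(b,M)$.**

*Step 0: Initialization.* Give up unless $b\in\tilde X_0$. Set $\tau=1/M$, $x_0=b$ and $j=0$. With $I$ given by (2) at $b$, let $w$ be the least-norm solution of $\langle\nabla h_i(b),w\rangle\ge1$, $i\in I$. Give up if there is none.

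*Step 1: Computation of the step.* Set $\Delta_j=\Delta(x_j,\tau,\xi)$ and $\delta_j=\|\Delta_j\|$. Give up unless

$$\omega(x_j)\le M\delta_j\qquad\text{and}\qquad\delta_j\le\begin{cases}M^{-3}&\text{if }j=0,\\M^2\delta_{j-1}^2&\text{if }j\ge1.\end{cases}\tag{12}$$

*Step 2: Tilting.* Set $x_{j+1}=x_j+\Delta_j+M\delta_j^2w$.

*Step 3: Feasibility and descent.* Give up unless $x_{j+1}\in\tilde X_0$ and, when $j\ge1$,

$$f_M(x_{j+1})\le\min\{f_M(x_j),f_M(x_0)\}.\tag{13}$$

Set $j=j+1$ and return to Step 1.

**Algorithm B.**

*Data.* A base method and a seed $\xi\in\mathcal R^m$.

*Iteration $k=1,2,\dots$.* Obtain $b_k$ from the base method. Call N$(b_k,M)$ for $M=2,4,\dots,2^k$ in turn. If every call gives up, go to iteration $k+1$.

**Remark 1** *Calls that give up have no effect on the base method. If all of them do, Algorithm B reproduces $\{b_k\}$ and has whatever global convergence properties the base method has.*

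**Remark 2** *An iteration of Procedure N uses one evaluation of the functions and their gradients, one Hessian of a Lagrangian, two spectral decompositions, and one bound-constrained linear least squares problem. There is no second order correction. The tilt alone prevents the Maratos effect after the first step.*

## 4 Convergence Analysis

We first show that a call which never gives up is always successful.

**Proposition 9** *Suppose that Assumption 1 holds, that $M\ge2$, and that N$(b,M)$ never gives up. Then $\{x_j\}$ converges Q-quadratically to a KKT point $\hat x$ of (P), and $f(\hat x)\le f_M(b)$.*

*Proof:* By (12), $M^2\delta_j\le M^{-2^j}$ and $\sum_{i>j}\delta_i=O(\delta_j^2)$. Also $\|x_{j+1}-x_j\|=\delta_j+O(\delta_j^2)$. Hence $\{x_j\}$ has a limit $\hat x$, and $\|x_j-\hat x\|=\delta_j+O(\delta_j^2)$. The second condition in (12) now gives Q-quadratic convergence.

Next, $\omega(x_j)\to0$. Pass to a subsequence on which $I$ is constant and the multipliers attaining $\omega(x_j)$ converge. In the limit $h_I(\hat x)=0$ with $E\subseteq I$, and $g(\hat x)=J_I(\hat x)^{\rm T}\lambda$ with $\lambda_i\ge0$ for $i\notin E$. Since $\hat x\in\tilde X$, it is a KKT point. The bound on $f(\hat x)$ follows from (13). △

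Next we show that calls made near a solution do not give up.

**Proposition 10** *Suppose that Assumptions 1, 3 and 4 hold and that $\xi$ is admissible. For every sufficiently large $M$ there is $\epsilon>0$ such that, if $b\in\tilde X_0$ and $\|b-x^*\|<\epsilon$, then N$(b,M)$ never gives up and its limit lies in $S$.*

*Proof:* By Lemma 8, Theorem 7 applies. Below, $C$ and $C_1$ denote constants independent of $M$, and $K$ denotes constants that may depend on $M$. We first take $M\ge\max\{1/\bar\tau,\bar\rho\}$ large, and then $\epsilon$ small. Let $I=I(x^*)$, let $s_j$ be a point of $S$ nearest to $x_j$, and let $r_j=\|x_j-s_j\|$.

*Convergence.* The index set used in Step 0 is $I$. By Assumption 4(i), $w$ exists and $\|w\|\le C$. Moreover $\langle\nabla h_i(s),w\rangle\ge\frac12$ for $i\in I$ and $s$ near $x^*$. By (10),

$$\tfrac12r_j\le\delta_j\le2r_j,\qquad \|x_{j+1}-s_j-M\delta_j^2w\|\le\Gamma r_j^2,\qquad r_{j+1}\le\|x_{j+1}-s_j\|\le C_1Mr_j^2.\tag{14}$$

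For small $\epsilon$, induction shows that $r_{j+1}\le r_j/2$ and that all iterates stay within $C\epsilon$ of $x^*$. So (14) holds for all $j$, and the iterates converge to a point of $S$. It remains to check the tests.

*The tests (12).* We have $\delta_0\le2\epsilon\le M^{-3}$ and $\delta_{j+1}\le8C_1M\delta_j^2\le M^2\delta_j^2$. Subtracting $\bar\rho$ from the equality components of $y(s_j)$ gives a KKT multiplier of (P) at $s_j$, bounded independently of $M$. Using it in the definition of $\omega$ gives $\omega(x_j)\le Cr_j\le M\delta_j$.

*Strict feasibility.* The constraints outside $I$ stay positive. For $i\in I$, expansion at $s_j$ and (14) give

$$h_i(x_{j+1})\ge\tfrac18Mr_j^2-Cr_j^2-Kr_j^4\ge\tfrac1{10}Mr_j^2\ge\frac{r_{j+1}}{10C_1}.\tag{15}$$

If $I\ne\emptyset$, then $x_j\in\tilde X_0$ implies $r_j>0$. By induction, $x_{j+1}\in\tilde X_0$.

*Descent.* Let $D_j=f_M(x_j)-f^*$ and $\gamma_j=\|\nabla f_M(s_j)\|$. Since $f_M\ge f_{\bar\rho}$ on $\tilde X$, we have

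$$D_j\ge\bar\sigma r_j^2.\tag{16}$$

Adding $M-\bar\rho$ to the equality components of $y(s_j)$ gives $y\ge0$ with $\nabla f_M(s_j)=J_I(s_j)^{\rm T}y$. Thus $\gamma_j\le C\|y\|_1$. The function $f_M-\langle y,h_I\rangle$ has value $f^*$ and zero gradient at $s_j$. For $j\ge1$, (15) therefore yields

$$D_j\ge\langle y,h_I(x_j)\rangle-Kr_j^2\ge\gamma_jr_j/C-Kr_j^2.$$

Together with (16), this shows that $\gamma_jr_j+r_j^2\le KD_j$. On the other hand, expansion at $s_j$ and (14) give

$$D_{j+1}\le K(\gamma_jr_j^2+r_j^4).$$

Hence $D_{j+1}\le Kr_jD_j\le D_j$ for $j\ge1$. Finally, $D_2\le Kr_1^2\le Kr_0^4\le\bar\sigma r_0^2\le D_0$. So (13) holds. △

In what follows, $\{b_k\}$ is the infinite sequence that the base method would generate on its own.

**Theorem 11** *Suppose that Assumption 1 holds, and that $\{b_k\}$ has an accumulation point $x^*\in X$ satisfying Assumptions 3 and 4. Then, for every seed outside a proper algebraic subset of $\mathcal R^m$, Algorithm B makes a call that never gives up. The iterates of that call lie in $\tilde X_0$, satisfy*

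$$f_M(x_0)\ge f_M(x_2)\ge f_M(x_3)\ge\cdots,$$

*and converge Q-quadratically to a KKT point of (P).*

*Proof:* Let $\xi$ be admissible at $x^*$. Fix a power of two $M$ and an $\epsilon$ as in Proposition 10. There is $k$ with $2^k\ge M$ and $\|b_k-x^*\|<\epsilon$. Either an earlier call never gives up, or N$(b_k,M)$ is called and never gives up. Now apply Proposition 9. △

The limit need not be $x^*$, because a call made earlier may already succeed.

Assumption 4(i) can always be arranged by means of an elastic variable, in the spirit of [26]. Problem (P) is equivalent to

$$\min_{x,\zeta}f(x)\quad\text{s.t.}\quad\zeta=0,\qquad\zeta\pm c_j(x)\ge0,\qquad\zeta+d_j(x)\ge0.\tag{$P^+$}$$

Its Mayne-Polak relaxation is the minimization of $f(x)+\rho\zeta$ subject to $\zeta\ge v(x)$.

**Corollary 12** *Suppose that Assumption 1 holds. Let $\{b_k\}$ be any sequence in $\mathcal R^n$ with an accumulation point $x^*\in X$ satisfying Assumption 3 and (11). This includes every KKT point that is isolated in $S$ and satisfies Assumption 2. Apply Algorithm B to $(P^+)$ with base sequence $(b_k,v(b_k)+1/k)$. Then, for almost every seed, it makes a call whose iterates converge Q-quadratically to a point $(\hat x,0)$, where $\hat x$ is a KKT point of (P).*

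*Proof:* The second sentence is Lemma 8(b). The new base sequence is strictly feasible for the relaxation and accumulates at $(x^*,0)$. Assumption 4(i) holds with $\bar w=(0,1)$. For $x$ near $x^*$ and $v(x)\le\zeta\le1$, (11) gives

$$f(x)+(\rho+1)\zeta\ge f^*+\sigma'\,{\rm dist}(x,S)^2+\zeta^2,$$

which yields Assumption 4(ii). At $(s,0)$ the active gradients of $(P^+)$ span ${\rm range}(J_{I(s)}(s)^{\rm T})\times\mathcal R$, so Assumption 3 carries over. KKT points of $(P^+)$ give KKT points of (P). Theorem 11 now applies. △

Assumption 3 can be traded for randomness. Fix $\varrho>0$, and let Algorithm B$'$ be the following extension of Algorithm B. At iteration $k$, also draw $b_k'$ uniformly from the ball of radius $\varrho$ about $b_k$, independently of all else, and call N$(b'_k,M)$ for $M=2,4,\dots,2^k$. In these extra calls, also give up in Step 1 unless

$$f_M(x_j)\le f_M(b_k)+M^2\delta_j.\tag{17}$$

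**Theorem 13** *Suppose that Assumption 1 holds, and that $\{b_k\}$ has an accumulation point $x^*\in X$ satisfying Assumption 4. For almost every seed, with probability one, Algorithm B$'$ makes a call that never gives up. Its iterates converge Q-quadratically to a KKT point $\hat x$ of (P), and $f(\hat x)\le f_M(b_k)$, where $k$ and $M$ are those of the call.*

*Proof:* By Lemma 1 there is $s^*\in S$ that satisfies Assumption 3, has $\|s^*-x^*\|<\varrho/3$, and is so close to $x^*$ that Assumption 4 holds at $s^*$. Let $\xi$ be admissible at $s^*$. Take a large power of two $M$ and $\epsilon<\varrho/3$ as in Proposition 10, applied at $s^*$.

By Assumption 4(i), the open set $O=\{b\in\tilde X_0:\|b-s^*\|<\epsilon\}$ is nonempty. For infinitely many $k$ we have $\|b_k-x^*\|<\varrho/3$ and $f_M(b_k)\ge f^*$. For each such $k$, the point $b'_k$ falls in $O$ with the same positive probability. With probability one, this happens for some such $k$ with $2^k\ge M$.

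In the corresponding call, $f_M(x_j)-f^*\le CMr_j\le M^2\delta_j$, so (17) holds. By Proposition 10, the call never gives up. The conclusions, for this call or for an earlier one that never gives up, follow from Proposition 9 and from (17). △

As in Corollary 12, passing to $(P^+)$ replaces Assumption 4 in Theorem 13 by (11) alone.

## 5 Examples

**Example 1.** This example is in the spirit of [19]. Let $z=x^{(1)}+{\rm i}x^{(2)}$ and $\theta=e^{2\pi{\rm i}/3}$, and consider

$$\min x^{(3)}\quad\text{s.t.}\quad x^{(3)}\ge{\rm Re}(\theta^kz^2)-\tfrac14|z|^2,\qquad k=0,1,2.$$

The largest of the three right-hand sides is at least $\frac14|z|^2$. So Assumptions 1–4 hold at the origin.

The KKT multipliers form the unit simplex. On the tangent plane $x^{(3)}=0$, the Hessian of the Lagrangian has eigenvalues $-\frac12\pm2|\sum_k\lambda_k\theta^k|$. Every multiplier thus gives a negative eigenvalue, and no result based on SOSC applies.

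A seed is admissible unless $|\sum_k\xi_k\theta^k|=\frac14$. For $\xi=0$ the reduced Hessian at the solution is $-\frac12{\rm Id}$. Our method then converges quadratically to the minimizer by steps that *maximize* a model of the Lagrangian on the tangent plane. A positive definiteness requirement on the reduced Hessian would exclude these steps.

**Example 2.** Minimize $x^{(1)}$ subject to $\pm x^{(2)}-(x^{(1)})^2\ge0$. The origin is the only feasible point, and it has no KKT multiplier. Since $v(x)=(x^{(1)})^2+|x^{(2)}|$, Assumptions 1–3 hold. Here $\nu=0$, and Theorem 7 applies whenever $\xi_1+\xi_2\ne0$.

**Example 3.** Minimize $x^2$ subject to $x^7\sin(1/x)=0$, where the constraint function is zero at the origin. Assumptions 1–3 hold at $0$ and at each point $1/(k\pi)$. A single map satisfying an estimate like (10) near each $1/(k\pi)$ would fix these points. It could then not satisfy such an estimate near $0$. So some threshold or memory is unavoidable.

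**Example 4.** Let $f=0$ and $c(x)=(x^{(1)})^4+(x^{(2)})^2-(x^{(3)})^2$. Assumption 2 holds at the origin, since increasing $|x^{(2)}|$ or $|x^{(3)}|$ by at most $|c(x)|^{1/2}$ restores feasibility. Assumption 3 fails there. For $\xi\ne0$ and small fixed $\tau$, the iteration maps all nearby points to $(x^{(1)},0,0)$, and stays there. This point is infeasible when $x^{(1)}\ne0$. So Assumption 3 cannot be omitted from Theorem 7.

The last result shows that the growth condition is sharp for the smoothness we assume. It is proved in the appendix.

**Proposition 14** *(a) Suppose that Assumption 1 holds, that $x^*\in X$, and that $\psi(x)/\|x-x^*\|^3\to\infty$ as $x\to x^*$. Then Assumptions 2 and 3 hold.*

*(b) Consider any deterministic method for unconstrained minimization on $\mathcal R$ that chooses each point $x_k$ from the values of $f$, $f'$ and $f''$ at earlier points. There are $\sigma>0$ and a function $f$ with Lipschitz second derivative and minimizer $x^*$ such that $f(x)-f(x^*)\ge\sigma|x-x^*|^3$ for all $x$, and $|x_k-x^*|\ge\frac38\,8^{-k}$ for all $k$.*

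## 6 Concluding Remarks

At an isolated solution, quadratic growth is enough for local quadratic convergence with steps that use only linear algebra. Linear independence, strict complementarity, SOSC and a good dual estimate can all be dropped. What must be given up is the requirement that the Newton model be convex. The same holds on an open dense part of a nonisolated solution set.

The results are asymptotic and assume exact arithmetic. The constants in Theorem 7 depend on the smallest nonzero singular values of $J$ and $H$ at the solution, so they are not uniform over nearly degenerate problems. Theorem 13 gives no useful bound on the time spent before the fast phase succeeds. Solutions without KKT multipliers are covered by Theorem 7, but not by the results of Section 4. No numerical tests have been carried out.

## 7 Appendix

*Proof of Proposition 14(a):* The hypothesis makes $x^*$ isolated in $S$, so Assumption 3 holds. Suppose that Assumption 2 fails. Then there are $x_k=x^*+r_ku_k$ with $r_k\downarrow0$, $\|u_k\|=1$, $u_k\to u$ and $\psi(x_k)=o(r_k^2)$.

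Let the $\phi_i$ be those among the functions $f-f^*$, $\pm c_j$ and $-d_j$ that vanish at $x^*$. All derivatives below are taken at $x^*$. We have $\langle\nabla\phi_i,u\rangle\le0$ for all $i$. For the indices at which equality holds, Taylor's formula with $a_k=(u_k-u)/r_k$ gives

$$\langle\nabla\phi_i,a_k\rangle+\tfrac12\langle u,\nabla^2\phi_i\,u\rangle\le o(1).$$

The right-hand sides for which a finite system of linear inequalities is solvable form a closed set. So some vector $a$ satisfies all these inequalities with right-hand side zero. Then $\psi(x^*+tu+t^2a)=O(t^3)$ as $t\downarrow0$, a contradiction. △

*Proof of Proposition 14(b):* We use an adversary argument of the kind familiar from the optimality of bisection [27]. Choose a smooth function $\varphi_+$ on $[-1,1]\setminus\{\frac12\}$ that is positive, equals $|t|^3$ near $\pm1$, and equals $|t-\frac12|^3$ for $|t-\frac12|\le\frac18$. Set $\varphi_+(\frac12)=0$ and $\varphi_-(t)=\varphi_+(-t)$.

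Start with $f_0(x)=|x|^3$ and $a_0=0$. Suppose that $f_k$ equals $|x-a_k|^3$ on $V_k=[a_k-8^{-k},a_k+8^{-k}]$, and that the method now chooses $x_k$. Take the sign $+$ if $x_k\le a_k$, and $-$ otherwise. Define

$$f_{k+1}(x)=8^{-3k}\varphi_\pm\big(8^k(x-a_k)\big)\ \text{ on }V_k,\qquad f_{k+1}=f_k\ \text{ elsewhere},\qquad a_{k+1}=a_k\pm\tfrac12 8^{-k}.$$

Answer the query with $f_{k+1}$. Then $f_{k+1}$ equals $|x-a_{k+1}|^3$ on $V_{k+1}\subset V_k$, and ${\rm dist}(x_k,V_{k+1})\ge\frac38\,8^{-k}$. Later modifications take place within $V_{k+1}$, so they alter no answer.

The functions $f_k''$ have a common Lipschitz constant. The $f_k$ converge uniformly, with their first two derivatives, to a function $f$. This function vanishes at the common point $x^*$ of the intervals $V_k$.

Let $\kappa>0$ be the minimum of $\varphi_+$ over $\{t\in[-1,1]:|t-\frac12|\ge\frac18\}$. On $V_k\setminus V_{k+1}$ we have $f\ge\kappa8^{-3k}$ and $|x-x^*|\le2\cdot8^{-k}$. Outside $V_0$ we have $f=|x|^3$ and $|x-x^*|\le2|x|$. The growth bound therefore holds with $\sigma=\min\{\kappa,1\}/8$. Since $x^*\in V_{k+1}$, we get $|x_k-x^*|\ge\frac38\,8^{-k}$. △
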